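# Deciding When to Decide at the Optimal Rate: Finite-Sample, Dimension-Free Tests of Operational Suboptimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision optimized under unrecorded preferences may become inadequate when its environment changes. Zheng, Wiberg, and Zhu (2026) test for this by combining inverse optimization with a Wald test of the optimality gap. Their level guarantee is asymptotic, and it requires an identified gap and far more baseline data than current data. We propose `TOLL` (Testing Optimality via a Lower Limit), which charges an explicit cost for leaving the deployed decision. Given a second-moment bound, its level holds at all sample sizes and under arbitrary partial identification. We derive its separation rate and matching minimax lower bounds. For strongly convex quadratic programs with tolerance $\tau$ and $N$ observations per domain, the rate is $\sqrt{\tau/N}+1/N$, whereas the earlier error bound is $N^{-1/4}$. For objectives convex in the decision and affine in the preferences, the rate depends on neither dimension. The procedure adapts to unknown curvature and identification strength with no logarithmic loss.

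## 1 Introduction

Allocation plans and service districts often outlive the conditions for which they were designed. Because replacing them is expensive, an auditor needs evidence that a substantially better decision is now available. The trade-offs behind the original choice are usually unrecorded, so they must be inferred from the choice itself. Zheng, Wiberg, and Zhu (2026), henceforth ZWZ, formalize this problem and introduce the `RADAR` test. Their analysis leaves open *how small a loss can be detected while controlling false alarms*. Two obstacles arise.

First, the inferred preferences are uncertain, but `RADAR` treats one estimate as the truth. With $n$ baseline observations and $m''$ evaluation observations, its level theorem on the whole null requires $m''=o(n^{1/\kappa})$, where $\kappa$ is an inverse-stability exponent. For quadratic programs this means $m''=o(\sqrt n)$. The theorem also requires a nondegenerate variance, and either an identified gap or a known bound on its ambiguity. Second, the analysis rests on uniform convergence over all decisions and preferences. This introduces both dimensions, and it ignores that challengers near the deployed decision can be evaluated with little noise.

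`TOLL` addresses both obstacles. It retains every preference under which the deployed decision is empirically optimal once challengers pay a small toll. It then reports the least toll-adjusted gap among those preferences. We make three contributions. First, we prove finite-sample validity without any of the conditions just listed. Second, we obtain polynomially faster rates under curvature, and dimension-free rates under a saddle structure. The quadratic and newsvendor benchmarks of ZWZ are instances. Third, we prove lower bounds that match in both sample sizes, the tolerance, the level, and the dimensions, for both the general model of ZWZ and the saddle model.

*Related Work.* Inverse optimization offers risk-consistent estimators (Aswani, Shen, and Siddiq 2018) and conformal uncertainty sets (Lin, Delage, and Chan 2024), built from many observed decisions. Here only one decision is observed. Its optimality is a family of moment inequalities, for which Chernozhukov, Hong, and Tamer (2007) developed relaxed set estimators and rates under polynomial minorants; see also Belloni, Bugni, and Chernozhukov (2018). Our nonconvex procedure is a finite-sample version of that approach, combined with optimization over a nuisance confidence set (Berger and Boos 1994).

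For a known objective, solution quality can be assessed through gap estimates (Mak, Morton, and Wood 1999) or first-order conditions (Shapiro and Homem-de-Mello 1998). Takatsu and Kuchibhotla (2025) construct curvature-adaptive confidence sets for minimizers. Two works are closest to our proofs. Guigues, Juditsky, and Nemirovski (2017) obtain root-$N$ bounds on optimal values with little dependence on dimension by linearizing at a population solution. Lawrence et al. (2025) use an unsquared norm penalty to adapt to an unknown distance to the optimum. We borrow both devices. The additional difficulty here is that the objective is only set-identified, by a second noisy optimization problem, so a test must refute all compatible preferences at once.

## 2 Problem Setup

We use the model of ZWZ. There are $N_0=n$ i.i.d. contexts from a baseline law $P_0$ and, independently, $N_1=m$ from a target law $P_1$. Their empirical laws are $\widehat P_0$ and $\widehat P_1$, and $Qh$ denotes $\int h\,dQ$. The deployed decision $z_0$ minimizes $P_0f(z;\cdot,\theta^\star)$ over $\mathcal Z\subset\mathbb R^p$. The function $f$ is known and $\theta^\star\in\Theta\subset\mathbb R^d$ is unknown. Define the gain of a challenger and the optimality gap by
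$$
g(z,\theta,x)=f(z_0;x,\theta)-f(z;x,\theta),\qquad \Delta(\theta,Q)=\max_{z\in\mathcal Z}Qg(z,\theta).
$$
For a tolerance $\tau\ge0$ and $\Delta^\star=\Delta(\theta^\star,P_1)$, the null hypothesis is $H_0:\Delta^\star\le\tau$.

The preferences compatible with the baseline form the set $\Theta_{\rm inv}=\{\theta:\Delta(\theta,P_0)=0\}$. Put
$$
\underline\Delta=\min_{\theta\in\Theta_{\rm inv}}\Delta(\theta,P_1),\qquad \delta_{\rm inv}=\max_{\theta\in\Theta_{\rm inv}}\Delta(\theta,P_1)-\underline\Delta .
$$
If $\underline\Delta\le\tau$, the data have the same law as under a null instance, so no level-$\alpha$ test has power above $\alpha$. We therefore measure separation by $\underline\Delta-\tau$.

## 3 Proposed Method

Rescale so that $\|z-z_0\|\le1$ on $\mathcal Z$ and $\|\theta\|\le1$ on $\Theta$. Let $F(x)$ be a Lipschitz modulus of $g(\cdot,\cdot,x)$, and let $B^2$ bound $P_0F^2$ and $P_1F^2$. Finite-sample inference on means needs some restriction of this kind (Bahadur and Savage 1956). Theorem 3.3 also covers unknown $B$.

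Call the problem *convex* if $\mathcal Z$ is convex and $f$ is convex in $z$. Call it a *saddle problem* if, in addition, $\Theta$ is convex and $g$ is convex in $\theta$. The condition on $g$ holds whenever $f$ is affine in $\theta$.

### 3.1 Toll-Adjusted Optimality Gap Test

Let $L=\log(5/\alpha)$ for convex problems and $L=p+\log(5/\alpha)$ otherwise. For $j=0,1$, set
$$
k_j=\max\Big\{1,\Big\lceil \frac{\widehat P_jF^2}{B^2}\Big\rceil\Big\},\qquad \lambda_j=12k_jB\sqrt{L/N_j}.
$$
The toll is proportional to distance in convex problems and is a fixed fee otherwise:
$$
\pi_j(z)=\begin{cases}\lambda_j\|z-z_0\|&\text{for convex problems},\\ \lambda_j\mathbf 1\{z\ne z_0\}&\text{otherwise},\end{cases}
\qquad
\widehat\Delta_j(\theta)=\max_{z\in\mathcal Z}\big\{\widehat P_jg(z,\theta)-\pi_j(z)\big\}.
$$
Taking $z=z_0$ shows that $\widehat\Delta_j\ge0$.

*Step 1: Preference Set Estimation.* Form $\widehat\Theta=\{\theta\in\Theta:\widehat\Delta_0(\theta)=0\}$.

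*Step 2: Constructing a Lower Limit.* Compute $\widehat\Delta=\min_{\theta\in\widehat\Theta}\widehat\Delta_1(\theta)$, with $\min\emptyset=\infty$.

*Step 3: Testing Procedure.* Reject $H_0$ if $\widehat\Delta>\tau$.

The procedure uses no sample splitting. In a saddle problem both functions $\widehat\Delta_j$ are convex, so Steps 1 and 2 form a single convex program.

### 3.2 Theoretical Guarantees

*Regularity Conditions.* Appendix A states the assumptions formally. Compactness and a square-integrable Lipschitz modulus (Assumptions A.1 and A.2) follow from the conditions of ZWZ. They are all that validity needs. Two further conditions determine the rate.

- *Growth* with exponent $b\in[0,1)$ (Assumption A.3) places an optimizer within distance $G\Delta^b$ of $z_0$, and makes the gains of nearby challengers proportionally insensitive to $\theta$. The case $b=0$ imposes nothing. Strong convexity corresponds to $b=1/2$.
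- *Inverse stability* (Assumption A.4) is the error bound of ZWZ. It says that the following modulus satisfies $\omega(t)\le Ht^{1/\kappa}$.

**Definition 3.1 (Inverse modulus and effective dimension).** Let
$$
\omega(t)=\sup\{\operatorname{dist}(\theta,\Theta_{\rm inv}):\theta\in\Theta,\ \Delta(\theta,P_0)\le t\},
$$
$$
K=\log(5/\alpha)+\begin{cases}0&\text{for saddle problems},\\ d+\min\{p,\ d\log(n+m)\}&\text{for convex problems},\\ p+d&\text{in general}.\end{cases}
$$

With the convention $0^0=1$, the rates below are
$$
v_{n,m}(K)=\Big(\frac Km\Big)^{1/2}+\Big(\frac Kn\Big)^{\frac1{2\kappa(1-b)}},\qquad
\varepsilon_{n,m}(K)=\tau^b\,v_{n,m}(K)+v_{n,m}(K)^{\frac1{1-b}}.
$$

**Theorem 3.2 (Coverage and rate of $\widehat\Delta$).** Suppose Assumptions A.1–A.3 hold. Let $n,m\ge1$ and $\alpha,\beta\in(0,1)$.

(a) With probability at least $1-\alpha$, $\ \widehat\Delta\le\underline\Delta$.

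(b) With probability at least $1-\beta$, $\ \widehat\Delta\ge\underline\Delta-v\,\underline\Delta^{\,b}$, where
$$
v=G\Big\{\frac A{\sqrt m}+B\,\omega\Big(\big(GA/\sqrt n\big)^{1/(1-b)}\Big)\Big\},\qquad A=C_\beta B\sqrt K,
$$
and $C_\beta$ depends only on $\beta$. Under Assumption A.4, $v\le Cv_{n,m}(K)$ with $C$ depending only on $(\beta,B,G,H,b,\kappa)$.

Hence $0\le\Delta^\star-\widehat\Delta\le\delta_{\rm inv}+v\underline\Delta^{\,b}$ with probability at least $1-\alpha-\beta$. For $b=0$ this is a finite-sample form of the rate $n^{-1/(2\kappa)}+m^{-1/2}$ of ZWZ. For $b=1/2$ the exponent of $n$ doubles, and the error shrinks further when the gap is small.

**Theorem 3.3 (Finite-sample validity and power).** Suppose Assumptions A.1–A.3 hold.

(a) If $\Delta^\star\le\tau$, the test rejects with probability at most $\alpha$, for every $n$ and $m$.

(b) It rejects with probability at least $1-\beta$ if
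$$
\underline\Delta-\tau>2v\tau^b+(2v)^{1/(1-b)}.
$$
In particular, its power tends to one as $n,m\to\infty$ at every instance with $\underline\Delta>\tau$. Under Assumption A.4, the displayed condition holds when $\underline\Delta-\tau\ge C\varepsilon_{n,m}(K)$, with $C$ depending only on $(\beta,B,G,H,b,\kappa)$.

(c) If $B$ is unknown, replace it by $\widehat B=(1+\max_j\widehat P_jF^2)^{1/2}$. At each fixed instance, both theorems then hold with error probabilities $\alpha+o(1)$ and $\beta+o(1)$ as $n,m\to\infty$ at any relative rate. In this case $v$ is evaluated at $B^2=2+\max_jP_jF^2$.

The alternatives covered by ZWZ satisfy $\Delta^\star\ge\tau+\delta_{\rm inv}+\eta$ for some $\eta>0$, and so have $\underline\Delta>\tau$. Part (c) with $b=0$ therefore gives their level and power conclusions under a strict subset of their assumptions. The procedure uses none of $b,G,\kappa,H$, or $\delta_{\rm inv}$.

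**Theorem 3.4 (Minimax lower bounds).** Fix $b\in[0,1)$ and $\kappa\ge1/(1-b)$. Consider one of the following classes:

1. saddle problems, with $K_*=\log(5/\alpha)$;
2. convex problems, with $K_*=d+\log(5/\alpha)$;
3. general problems, with $b=0$ and $K_*=p+d+\log(5/\alpha)$.

There are $c,B,G,H>0$, depending only on $(b,\kappa)$, with the following property. Let $p,d\ge1$, $\alpha\le1/8$, $\tau\in[0,c]$, and $n,m\ge K_*/c$. Then the class contains an objective and finitely many instances satisfying Assumptions A.1–A.4 such that any test with level $\alpha$ on the null instances has power below $1/2$ at some instance with
$$
\underline\Delta\ge\tau+c\,\varepsilon_{n,m}(K_*).
$$

Thus $\varepsilon_{n,m}(K)$ is the minimax separation rate for saddle problems and for general problems. For the intermediate convex class, $K$ and $K_*$ differ by at most a logarithmic factor, and by a constant when $p$ is fixed. The third case shows that faster testing rates require an assumption beyond those of ZWZ.

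The restriction on $\kappa$ excludes only a degenerate case. Assumptions A.2 and A.3 give $\Delta(\theta,P_0)^{1-b}\le GB\operatorname{dist}(\theta,\Theta_{\rm inv})$. A smaller $\kappa$ therefore forces $\Theta_{\rm inv}$ to be isolated from the rest of $\Theta$.

## 4 Examples

*Quadratic Programs.* Let $f=\frac12z^\top Qz+\langle X\theta,z\rangle$, where $Q\succeq\mu I$ with $\mu>0$. Suppose $\mathcal Z$ and $\Theta$ are polytopes and $\|X\|_{\rm op}$ is square-integrable. This is a saddle problem, and Assumption A.3 holds with $b=1/2$ and $G=\sqrt{2/\mu}$.

Assumption A.4 holds with $\kappa=2$. To see this, let $S(\theta)$ be the maximum of $\langle\nabla_zP_0g(z_0,\theta),y-z_0\rangle_+$ over vertices $y$ of $\mathcal Z$. The inner products are affine in $\theta$, and $\Theta_{\rm inv}=\{S=0\}$. The distance to a nonempty polyhedron is at most a constant times the largest constraint violation (Hoffman 1952), so $\operatorname{dist}(\theta,\Theta_{\rm inv})\le CS(\theta)$. Moving toward the best vertex gives
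$$
\Delta(\theta,P_0)\ge\max_{0\le s\le1}\{sS(\theta)-C's^2\}\ge cS(\theta)^2,
$$
since $S$ is bounded. With $N=\min(n,m)$ and fixed $\alpha$, the guarantees compare as follows.

| | ZWZ | `TOLL` |
|---|---|---|
| Level on the whole null | asymptotic, with $m''=o(\sqrt n)$ | all $n,m$ |
| Estimation error beyond $\delta_{\rm inv}$ | $n^{-1/4}+m^{-1/2}$ | $\sqrt{\underline\Delta/N}$ |
| Detectable excess $\underline\Delta-\tau$ | fixed margin | $\sqrt{\tau/N}+1/N$ |

*Multi-Product Newsvendor.* The capacity-allocation loss of ZWZ is a convex quadratic in $z$ on the simplex and is affine in $\theta$. With group shares $q_i$, its mean is
$$
\sum_i\big\{\theta_iq_i(1-z_i)^2+(1-\theta_i)(1-q_i)z_i^2\big\}.
$$
This is strongly convex with modulus $2\min_i\min(q_i,1-q_i)$. The same argument and rates apply whenever all shares lie in $(0,1)$.

*Over-Rejection of the Plug-In Test.* The sample-size restriction in ZWZ cannot be removed for their test. Let $\mathcal Z=[-1,1]$, $z_0=0$, and $\Theta=[-1/2,1/2]$. A context is $(j,y)$, where $j$ labels the domain and $y$ is a fair sign. Set $f=-g$, with $g=z(\theta-y)$ if $j=0$ and $g=z(1+\theta+y)$ if $j=1$. Then $\Theta_{\rm inv}=\{0\}$, $\kappa=1$, and $\Delta^\star=1$.

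At $\tau=1$, their Wald statistic equals $\sqrt{m''}(\bar y_0+\bar y_1'')(1+o_p(1))$, where the averages are over the baseline and evaluation samples. At nominal level $0.05$, its Type-I error tends to about $0.12$ if $m''=n$, and to $1/2$ if $m''/n\to\infty$.

## 5 Discussion and Future Work

Uncertainty about preferences can be fully accounted for in finite samples while attaining the optimal detection rate. Several limitations remain. The constant in the toll is conservative, and we make no claim about empirical performance. Outside the saddle class, Step 2 may require global optimization. We treat expectation risk and a correctly specified forward model. Fast rates for conditional value-at-risk, and the logarithmic gap for the intermediate convex class, are left open.

## Appendix A: Theoretical Proofs

Throughout, translate so that $z_0=0$. All norms are Euclidean.

### Assumptions

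**Assumption A.1 (Compactness).** The sets $\mathcal Z$ and $\Theta$ are compact subsets of the unit balls of $\mathbb R^p$ and $\mathbb R^d$.

**Assumption A.2 (Lipschitz gain).** The function $g$ is measurable in $x$. For a known measurable $F$ and $B>0$ with $\max_jP_jF^2\le B^2$,
$$
|g(z,\theta,x)-g(z',\theta',x)|\le F(x)\big(\|z-z'\|+\|\theta-\theta'\|\big).
$$

Since $g(0,\theta,x)=0$, we have $|g|\le F\|z\|$. Under the assumptions of ZWZ, one may take $F(x)$ to be the Lipschitz constant of the known function $g(\cdot,\cdot,x)$, after discarding a null set. A finite $B$ then exists.

**Assumption A.3 (Growth).** Either $(b,G)=(0,1)$, or $b\in(0,1)$, $G>0$, and all of the following hold:

(i) the problem is convex;

(ii) $|g(z,\theta,x)-g(z,\theta',x)|\le F(x)\|z\|\,\|\theta-\theta'\|$;

(iii) for each $j$ and $\theta$, some maximizer of $P_jg(\cdot,\theta)$ has norm at most $G\Delta(\theta,P_j)^b$.

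**Assumption A.4 (Inverse stability).** For some $H>0$ and $\kappa\ge1$, $\omega(t)\le Ht^{1/\kappa}$ for all $t>0$.

Because $\omega\le2$, this is equivalent to the local condition of ZWZ after enlarging the constant.

### Lemmas and Theorems

We use two standard facts from convex analysis.

*Subgradient selection.* Let $h(\cdot,x)$ be convex and $F(x)$-Lipschitz on a compact convex set $V$, with $h(v,\cdot)$ and $F$ integrable. Extend it to the ambient space by $\min_{y\in V}\{h(y,x)+F(x)\|\cdot-y\|\}$. The extension is convex and $F(x)$-Lipschitz. Every subgradient of its expectation at a point equals $Ps$, for a measurable selection $s(x)$ of subgradients at that point (Rockafellar and Wets 1982). In particular, $\|s\|\le F$. The same holds for supergradients of concave functions.

*Minimax theorem* (Fan 1953). Let $\Phi(a,\theta)$ be continuous in $a$ on a compact metric space and convex in $\theta$ on a convex set. Suppose every convex combination of two functions $\Phi(a,\cdot)$ and $\Phi(a',\cdot)$ is bounded above by some $\Phi(a'',\cdot)$. Then $\max_a\inf_\theta\Phi=\inf_\theta\max_a\Phi$.

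The first lemma collects deviation bounds. It uses symmetrization as in Panchenko (2003) and the hyperbolic-cosine argument of Pinelis (1994).

**Lemma A.5 (Deviations under a second moment).** Let $\widehat P$ be the empirical law of $N$ independent draws from $P$, where $PF^2\le B^2$. Consider three cases.

(a) $U=\|(\widehat P-P)\xi\|$ for a vector function with $\|\xi\|\le F$. Put $(M,\gamma)=(2,1)$.

(b) $U=\max_{l\le M}(\widehat P-P)h_l$ with $|h_l|\le F$. Put $\gamma=1$.

(c) $U=\sup_{v\in V}(\widehat P-P)h(v)$, where $V\ni0$ is a compact subset of the unit ball of $\mathbb R^q$, $h(0)=0$, and $h$ is $F$-Lipschitz in $v$. Put $(M,\gamma)=(12^q,4)$.

In each case, for all $k,y>0$,
$$
\Pr\big\{\sqrt N\,U>2B\sqrt{\gamma(k+1)y},\ \ \widehat PF^2\le kB^2\big\}\le Me^{-y}.
$$

*Proof.* Introduce an independent copy $X_i'$ of the sample and independent fair signs $\epsilon_i$. Let $R$ be the expression $NU$ with $N(\widehat P-P)$ replaced by $\sum_i\epsilon_i(\delta_{X_i}-\delta_{X_i'})$. Put $\sigma^2=\sum_i(F(X_i)+F(X_i'))^2$. We claim that, for $t>0$,
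$$
\mathbb E_\epsilon e^{tR}\le Me^{\gamma t^2\sigma^2/2}.\tag{1}
$$

For (a), convexity of $s\mapsto\cosh\sqrt s$ and Cauchy–Schwarz give
$$
\tfrac12(\cosh\|x+w\|+\cosh\|x-w\|)\le\cosh\|x\|\cosh\|w\|.
$$
Apply this one sign at a time, and use $e^s\le2\cosh s$ and $\cosh s\le e^{s^2/2}$. For (b), bound the maximum of the exponentials by their sum.

For (c), let $V_0=\{0\}$, and take $2^{-l}$-nets $V_l\subset V$ of size at most $(3\cdot2^l)^q$. Link each point of $V_l$ to a point of $V_{l-1}$ within distance $2^{1-l}$. Let $R_l$ be the largest increment of the symmetrized process over these links. By continuity, $R\le\sum_{l\ge1}R_l$. Hölder's inequality with weights $2^{-l}$ and the argument for (b) give
$$
\mathbb E_\epsilon e^{tR}\le\prod_{l\ge1}\big(\mathbb E_\epsilon e^{t2^lR_l}\big)^{2^{-l}}\le\prod_{l\ge1}\big((3\cdot2^l)^qe^{2t^2\sigma^2}\big)^{2^{-l}}=12^qe^{2t^2\sigma^2}.
$$
This proves (1).

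Next, $\sigma^2/2\le W:=\sum_i(F(X_i)^2+F(X_i')^2)$, so $\mathbb Ee^{tR-\gamma t^2W}\le M$. Swapping $X_i$ and $X_i'$ leaves $W$ unchanged, so we may set all signs to $+1$. Jensen's inequality over the copy then yields
$$
\mathbb E\exp\{tNU-\gamma t^2N(\widehat PF^2+B^2)\}\le M.
$$
Apply Markov's inequality with $t=B^{-1}\sqrt{y/(\gamma N(k+1))}$. ∎

The next lemma shows that the toll covers the optimism of every challenger. In the convex case, one vector average controls all distances from $z_0$.

**Lemma A.6 (Coverage at a fixed preference).** Under Assumptions A.1 and A.2, for each fixed $\theta$ and $j$,
$$
\Pr\{\widehat\Delta_j(\theta)>\Delta(\theta,P_j)\}\le\alpha/2.
$$

*Proof.* Suppress $\theta$, and write $P,\widehat P,N,\Delta$ for the quantities in domain $j$. Fix an integer $k\ge1$ and let $\lambda=12kB\sqrt{L/N}$. It suffices to bound the probability that the event occurs together with $k_j=k$ by $2(\alpha/5)^k$. These bounds sum to $2\alpha/(5-\alpha)\le\alpha/2$.

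For the fixed fee, apply Lemma A.5(c) to $g$ with $y=3kL$. Since $4\sqrt{3k(k+1)}\le12k$, the probability that $k_j=k$ and $\sup_z(\widehat P-P)g(z)>\lambda$ is at most $12^pe^{-3kL}\le(\alpha/5)^k$.

For a convex problem, put $u=\lambda/2$. Let $\bar z$ maximize the deterministic function $Pg(z)-u\|z\|$ over $\mathcal Z$. Its first-order condition and subgradient selection give supergradients $s(x)$ of $g(\cdot,x)$ at $\bar z$, with $\|s\|\le F$ and
$$
\langle Ps,z-\bar z\rangle\le u(\|z\|-\|\bar z\|)\qquad(z\in\mathcal Z).\tag{2}
$$
With $0/0=0$, define
$$
e_1=\frac{|(\widehat P-P)g(\bar z)|}{\|\bar z\|},\qquad e_2=\|(\widehat P-P)s\|,\qquad \xi=\frac1{\sqrt2}\Big(\frac{g(\bar z)}{\|\bar z\|},\,s\Big).
$$
Then $\|\xi\|\le F$ and $e_1+e_2\le2\|(\widehat P-P)\xi\|$. Apply Lemma A.5(a) with $y=kL$. On $\{k_j=k\}$, outside an event of probability at most $2(\alpha/5)^k$,
$$
e_1+e_2\le4B\sqrt{k(k+1)L/N}\le u.
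$$
Concavity and (2) now give, simultaneously for all $z\in\mathcal Z$,
$$
\begin{aligned}
\widehat Pg(z)&\le\widehat Pg(\bar z)+\langle\widehat Ps,z-\bar z\rangle\\
&\le\Delta+e_1\|\bar z\|+u(\|z\|-\|\bar z\|)+e_2(\|z\|+\|\bar z\|)\\
&\le\Delta+\lambda\|z\|.
\end{aligned}
$$
Hence $\widehat\Delta_j\le\Delta$. ∎

For power, every preference must be refuted in at least one domain. The next lemma transfers this property from the populations to the samples. In the saddle case it does so without uniform convergence.

**Lemma A.7 (Simultaneous refutation).** Suppose Assumptions A.1–A.3 hold. Fix $r_0,r_1\in(0,1]$, both equal to one if $b=0$. Define
$$
\mathcal Z_j=\{z\in\mathcal Z:\|z\|\le r_j\},\qquad D_j(\theta)=\max_{z\in\mathcal Z_j}P_jg(z,\theta),
$$
and define $\widehat D_j$ likewise from $\widehat P_j$. Let $t_0,t_1$ be real numbers such that every $\theta$ satisfies $D_j(\theta)\ge t_j$ for some $j$. With probability at least $1-\beta/2$, every $\theta$ satisfies
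$$
\widehat D_j(\theta)\ge t_j-r_jE/\sqrt{N_j}\quad\text{for some }j,
$$
where $E=C'_\beta B\sqrt K$ and $C'_\beta$ depends only on $\beta$.

*Proof.* On $\mathcal Z_j\times\Theta$, we have $|g|\le r_jF$, and $g$ is $r_jF$-Lipschitz in $\theta$. We give three bounds on $E$. The smallest applicable one proves the lemma. For the first two, put $k=8/\beta$, so that $\Pr\{\widehat P_jF^2>kB^2\}\le\beta/8$.

*A bound in $p+d$.* As a function of $v=(z/r_j,\theta-\theta^\star)/3$, the function $-g/(5r_j)$ satisfies the conditions of Lemma A.5(c). Take $y=3(p+d)+\log(8/\beta)$. With probability at least $1-\beta/2$, for both $j$ and all $\theta$,
$$
\widehat D_j(\theta)\ge D_j(\theta)-20r_jB\sqrt{(k+1)y/N_j}.
$$

*A bound in $d\log(n+m)$.* Take an $N_j^{-1/2}$-net of $\Theta$ with $M\le(3\sqrt{N_j})^d$ points. For each net point $\theta'$, let $z(\theta')$ attain $D_j(\theta')$. Apply Lemma A.5(b) to the functions $-g(z(\theta'),\theta')/r_j$ with $y=\log(8M/\beta)$. The function $D_j$ is $r_jB$-Lipschitz. When $\widehat P_jF^2\le kB^2$, the function $\widehat D_j$ is $r_j\sqrt kB$-Lipschitz. With probability at least $1-\beta/2$, for both $j$ and all $\theta$,
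$$
\widehat D_j(\theta)\ge D_j(\theta)-r_jB\big(2\sqrt{(k+1)y}+1+\sqrt k\big)/\sqrt{N_j}.
$$

*A dimension-free bound for saddle problems.* Put $a_j=\sqrt{N_j}/r_j$. For nonnegative weights with $w_0+w_1=1$ and challengers $y_j\in\mathcal Z_j$, let
$$
\Phi(w,y;\theta)=\sum_jw_ja_j\{P_jg(y_j,\theta)-t_j\}.
$$
By hypothesis, $\max_{w,y}\Phi\ge0$ for every $\theta$. The minimax theorem applies: given a convex combination of two choices $(w,y)$, combine the weights, take the corresponding weighted average of the challengers in each domain, and use concavity in $z$. Hence one deterministic choice $(w,y)$ satisfies $\Phi(w,y;\theta)\ge0$ for all $\theta$.

Fix this choice, and let $\bar\theta$ minimize $\Phi(w,y;\cdot)$. The subdifferential sum rule and subgradient selection give subgradients $s_j(x)$ of $g(y_j,\cdot,x)$ at $\bar\theta$, with $\|s_j\|\le r_jF$ and
$$
\Big\langle\sum_jw_ja_jP_js_j,\ \theta-\bar\theta\Big\rangle\ge0\qquad(\theta\in\Theta).
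$$
Apply the subgradient inequality to each observation and use $\|\theta-\bar\theta\|\le2$. For all $\theta$,
$$
\sum_jw_ja_j\{\widehat P_jg(y_j,\theta)-t_j\}\ge-R,
$$
where
$$
R=\sum_ja_j\big\{|(\widehat P_j-P_j)g(y_j,\bar\theta)|+2\|(\widehat P_j-P_j)s_j\|\big\}.
$$
Each centered average has root mean square at most $r_jB/\sqrt{N_j}$. Thus $\mathbb ER\le6B$, and $R\le12B/\beta$ with probability at least $1-\beta/2$. Since the weights sum to one, every $\theta$ has some $j$ with $a_j(\widehat D_j(\theta)-t_j)\ge-R$. ∎

**Proof of Theorem 3.2.** For (a), apply Lemma A.6 in both domains at a $\theta\in\Theta_{\rm inv}$ attaining $\underline\Delta$. With probability at least $1-\alpha$, this $\theta$ lies in $\widehat\Theta$ and satisfies $\widehat\Delta_1(\theta)\le\underline\Delta$.

For (b), we may assume $\underline\Delta>0$, since $\widehat\Delta\ge0$. Put $r(t)=\min\{1,Gt^b\}$. We first show that
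$$
\Delta(\theta,P_j)\ge t>0\quad\Longrightarrow\quad\max_{z\in\mathcal Z,\ \|z\|\le r(t)}P_jg(z,\theta)\ge t.\tag{3}
$$
This is immediate for $b=0$. For $b>0$, write $\Delta=\Delta(\theta,P_j)$ and multiply the maximizer in Assumption A.3(iii) by $t/\Delta$. By concavity, the resulting point has gain at least $t$. Its norm is at most $Gt\Delta^{b-1}\le Gt^b$.

Now choose
$$
t_0=(GA/\sqrt n)^{1/(1-b)},\quad r_0=r(t_0),\quad r_1=r(\underline\Delta),\quad t_1=\underline\Delta-r_1B\omega(t_0).
$$
If $\Delta(\theta,P_0)\ge t_0$, then (3) gives $D_0(\theta)\ge t_0$. Otherwise $\theta$ is within $\omega(t_0)$ of some $\theta'\in\Theta_{\rm inv}$. In that case (3) gives $D_1(\theta')\ge\underline\Delta$, and Lipschitz continuity gives $D_1(\theta)\ge t_1$. So Lemma A.7 applies.

By Markov's inequality, both $k_j$ are at most $1+4/\beta$ with probability at least $1-\beta/2$. Also $L\le K$. For a sufficiently large $C_\beta$, with probability at least $1-\beta$, the conclusion of Lemma A.7 holds and
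$$
E+\sqrt{N_j}\lambda_j<A\qquad(j=0,1).
$$
On this event, take any $\theta\in\widehat\Theta$. The toll on $\mathcal Z_j$ is at most $r_j\lambda_j$; for the fixed fee this holds because $r_j=1$. Since $t_0\ge r_0A/\sqrt n$,
$$
\widehat D_0(\theta)\le r_0\lambda_0<t_0-r_0E/\sqrt n.
$$
The conclusion of Lemma A.7 must therefore hold with $j=1$. It follows that
$$
\widehat\Delta_1(\theta)\ge\widehat D_1(\theta)-r_1\lambda_1\ge\underline\Delta-r_1\{B\omega(t_0)+A/\sqrt m\}\ge\underline\Delta-v\underline\Delta^{\,b}.
$$
Minimize over $\widehat\Theta$. The last assertion follows by substituting $\omega(t)\le Ht^{1/\kappa}$. ∎

**Proof of Theorem 3.3.** Part (a) follows from Theorem 3.2(a) and $\underline\Delta\le\Delta^\star$.

For (b), let $\eta=\underline\Delta-\tau$. The hypothesis gives $v\tau^b<\eta/2$ and $v\eta^b<\eta/2$. Since $\underline\Delta^{\,b}\le\tau^b+\eta^b$, we get $\underline\Delta-v\underline\Delta^{\,b}>\tau$, and Theorem 3.2(b) applies. Continuity of $\Delta(\cdot,P_0)$ and compactness of $\Theta$ imply $\omega(t)\to0$ as $t\downarrow0$. Hence $v\to0$ for each fixed $\beta$, which proves consistency.

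For (c), put $B_-^2=\frac12+\max_jP_jF^2$ and $B_+^2=2+\max_jP_jF^2$. By the law of large numbers, with probability tending to one,
$$
\max_j\widehat P_jF^2\le B_-^2\le\widehat B^2\le B_+^2.
$$
On this event $k_j=1$ for all three scales. The statistic $\widehat\Delta$ is nonincreasing in each toll, so its value at $\widehat B$ lies between its values at $B_+$ and $B_-$. Apply the coverage bound at $B_-$ and the rate bound at $B_+$. ∎

**Proof of Theorem 3.4.** We use the chi-square mixture method (Ingster and Suslina 2003). Changing $K_*$ by a constant factor changes $\varepsilon_{n,m}(K_*)$ by at most a constant factor. It therefore suffices to prove the bound with $K_*$ replaced by each of
$$
J=\log(1/\alpha)\ \ \text{(saddle)},\qquad J=d\ \ \text{(convex)},\qquad J=p\ \ \text{(general, }b=0).
$$

*Construction.* The space $\mathbb R^q$ contains at least $e^{q/8}$ unit vectors with pairwise inner products at most $1/2$. Indeed, choose normalized sign vectors greedily. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-q/8}$ of them. Put
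$$
a=\frac1{1-b},\quad \sigma=\frac\kappa a\ge1,\quad w=(a\tau)^{1/a},\quad \delta_j=\frac18\sqrt{J/N_j},\quad \zeta=\delta_0^{1/\sigma}.
$$
For small $c$, each of $w,\zeta,\delta_0,\delta_1$ is at most $1/4$.

A context is $(j,y)\in\{0,1\}\times\{-1,1\}^M$, where $j$ labels the domain. For $\rho\in[0,1]$, $\vartheta\in[0,1/4]$, and $i\le M$, set $f=-g$ with
$$
g=\rho h-b\rho^{1/b},\qquad
h=\begin{cases}\vartheta^\sigma-\delta_0+Y_i,&j=0,\\ w+\zeta-\vartheta+Y_i,&j=1.\end{cases}
$$
The term $b\rho^{1/b}$ is omitted when $b=0$. We use two designs, with unit vectors $u_1,\dots,u_M$ as above and with unused coordinates set to zero.

- *Design I:* $z=\rho u_i$, $\theta=\vartheta$, and $Y_i=y_i$. For $J=\log(1/\alpha)$ take $M=1$, which gives a saddle problem. For $J=p$ take $M\ge e^{p/8}$.
- *Design II:* $z=\rho$, $\theta=(\vartheta,u_i/2)$, and $Y_i=\delta_j-y_i$. This is a convex problem, used for $J=d$ with $M\ge e^{(d-1)/8}$. If $d=1$, take $M=1$ and $\theta=\vartheta$.

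Under the data law $\mathsf P^0$, all signs are independent and fair. Under $\mathsf P^i$, coordinate $i$ instead has mean $\delta_j$ in domain $j$.

*Verifying the assumptions.* The gain is $4$-Lipschitz in $\rho$ and vanishes at $\rho=0$. For $i\ne l$, we have $\|\rho u_i-\rho'u_l\|\ge(\rho+\rho')/2$ and $\|u_i-u_l\|\ge1$. Hence Assumptions A.2 and A.3(ii) hold with $F=B=\sigma+8$.

Let $\bar h\le1$ be the largest mean of $h$ available at a given $\theta$ in a given domain. The gap is $\Delta=\bar h_+^{\,a}/a$. For $b>0$ it is attained at $\rho=(a\Delta)^b$. Thus Assumption A.3 holds with $G=a^b$.

The pair of baseline and target values of $\bar h$ takes one of two forms:
$$
\text{low: }(\vartheta^\sigma-\zeta^\sigma,\ w+\zeta-\vartheta),\qquad
\text{high: }(\vartheta^\sigma,\ w+\zeta+\delta_1-\vartheta).
$$
In the low form, the compatible values are $\vartheta\in[0,\zeta]$, and $\vartheta=\zeta$ has target gap $\tau$. In the high form, only $\vartheta=0$ is compatible. Since $(\vartheta^\sigma-\vartheta_0^\sigma)_+\ge(\vartheta-\vartheta_0)_+^\sigma$ for $\vartheta_0\ge0$, Assumption A.4 holds with $H=a^{1/\kappa}$.

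In Design I, $\mathsf P^0$ has the low form and every $\mathsf P^i$ with $i\ge1$ has the high form. In Design II, $\mathsf P^0$ has the high form on every component of $\Theta$, while $\mathsf P^i$ has the low form on component $i$ and the high form on the others. Whenever a low form occurs, choose $\theta^\star$ there with $\vartheta=\zeta$; this gives a null instance. All other instances satisfy
$$
\underline\Delta-\tau=\frac{(w+\zeta+\delta_1)^a-w^a}{a}\ge\max\Big\{\tau^b(\zeta+\delta_1),\ \frac{(\zeta+\delta_1)^a}a\Big\}.
$$
Because $\zeta+\delta_1\ge v_{n,m}(J)/8$, this is at least a constant times $\varepsilon_{n,m}(J)$.

*Bounding the power.* Under $\mathsf P^0$, the likelihood ratios $d\mathsf P^i/d\mathsf P^0$ are independent. Each has mean one and second moment $(1+\delta_0^2)^n(1+\delta_1^2)^m\le e^{J/32}$. The chi-square divergence of $M^{-1}\sum_{i=1}^M\mathsf P^i$ from $\mathsf P^0$ therefore satisfies
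$$
\chi^2\le(e^{J/32}-1)/M.
$$
We use the inequality $x^s-1\le sx$, valid for $x\ge1$ and $0\le s\le1$.

If $J=\log(1/\alpha)$, then $\alpha\chi^2\le1/32$. By Cauchy–Schwarz, the power at $\mathsf P^1$ is at most $\alpha+\sqrt{\alpha\chi^2}<1/2$.

If $J=p$ or $J=d$, then $\chi^2\le e^{1/8}/4$. The mixture is thus within total variation distance $\frac12\sqrt{\chi^2}<0.27$ of $\mathsf P^0$. One of these two laws is an average of null instances, and the other is an average of alternatives. Some alternative therefore has power at most $\alpha+0.27<1/2$. ∎
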